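\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\dv}{div}

\title{A short proof of parameter-robust stability\\ for a cell-by-cell poroelasticity model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causemann and Kuchta showed that the total pressure formulation of a cell-by-cell poroelasticity model is stable in fitted norms, uniformly in the material parameters. We give a short direct proof, which covers at once a Lipschitz domain in $\mathbb{R}^n$ clamped on part or on all of its boundary. The test function is the reversed pressure paired with one of two fields, the displacement or the Riesz representative of the pressure force, whichever has more strain energy. For either choice the cross terms cancel exactly. No abstract saddle-point theorem, Young inequality or auxiliary weight is needed. As in the original proof, we use Korn's inequality and the classical Stokes inf-sup condition. If $\beta$ is the Stokes constant, the resulting inf-sup constant is $1/(1+n+\beta^{-2})$, and no parameter-independent constant can exceed $\beta^2$.
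\end{abstract}

\section{Introduction}

A swelling brain cell deforms its surroundings and draws water through its membrane. Causemann and Kuchta \cite{CK} model this process by treating each cell and the extracellular space as separate poroelastic bodies. The coefficients range over many orders of magnitude, so a useful preconditioner has to be insensitive to them. The one proposed in \cite{CK} rests on a parameter-independent stability theorem, and the purpose of this note is to simplify its proof.

\subsection{Governing equations}

Let $\Omega\subset\mathbb{R}^n$, $n\in\{2,3\}$, be a bounded connected Lipschitz domain. A membrane $\Gamma$ divides it into the cells $\Omega_i$ and the extracellular space $\Omega_e$, each a finite union of Lipschitz subdomains. We write $\jump{\phi}=\phi_i-\phi_e$ on $\Gamma$, and $\nu$ for the unit normal pointing out of $\Omega_i$ on $\Gamma$ and out of $\Omega$ on $\partial\Omega$. After one implicit time step and division by twice the shear modulus, the displacement $\bd$ and the fluid pressure $p_F$ satisfy
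\begin{equation}\label{eq:model}
\begin{aligned}
-\dv\bigl(\epsilon(\bd)+(\lambda\dv\bd-\alpha p_F)\mathbf{I}\bigr)&=\mathbf{f} &&\text{in }\Omega_i\cup\Omega_e,\\
-c_0p_F-\alpha\dv\bd+\dv(\kappa\nabla p_F)&=g &&\text{in }\Omega_i\cup\Omega_e,\\
-\kappa\nabla p_F\cdot\nu&=L_p(\jump{p_F}+p_{\rm osm}) &&\text{on }\Gamma.
\end{aligned}
\end{equation}
Here $\epsilon$ is the symmetric gradient and $p_{\rm osm}$ is a given osmotic pressure. Displacement, traction and normal flux are continuous across $\Gamma$. The parameters are $\lambda,\alpha,\kappa,L_p>0$ and $c_0\ge0$. They may also be bounded measurable functions, the first four with positive infimum.

For a single Biot domain, total pressure formulations were analyzed in \cite{LMW,ORB}, and a four-field version in \cite{BKMR}. They are perturbed saddle-point problems in the sense of Braess \cite{Braess}. The proof in \cite{CK} verifies the hypotheses of the fitted-norm theorem of Hong, Kraus, Lymbery and Philo \cite[Theorem~2.14]{HKLP}. That theorem is in turn proved with a test function containing two correction terms. Its cross terms are absorbed by Young's inequality, two weights are tuned, and the norm of the test function is estimated separately.

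When the leading block is coercive, as it is here, shorter routes are known. One can use a weighted test function with a single correction, as in the $T$-coercivity approach \cite{BC}; a cross term must still be absorbed and the test function estimated. One can eliminate the displacement, estimate the pressure from the Schur complement equation, and substitute back; see \cite{BBF,Zulehner} for Schur complement estimates, and \cite{FNPS} for recent explicit constants for penalized problems. One can also locate the spectrum of the preconditioned operator \cite{SW,Bacuta}, which gives sharp constants at the price of more computation.

The proof below has no absorption, back substitution or spectral step. It compares two test functions and keeps one of them. The value of the bilinear form at that test function is known exactly, and this one number bounds both norms in the inf-sup quotient. Each of the two test functions is classical: one gives the energy identity, and the other gives the Schur complement form through the supremizer of the pressure \cite{Bacuta,RV}. Arguing by cases is also familiar in this subject; compare \cite{Braess}. Our contribution is the choice by larger energy, which makes the remaining estimates unnecessary and which we have not seen elsewhere.

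Section~\ref{sec:form} sets up the variational problem. Section~\ref{sec:stab} proves the stability theorem, derives the preconditioner bound and examines the constant. Section~\ref{sec:disc} treats conforming discretizations.

\section{Total pressure formulation}\label{sec:form}

Consider partitions $\partial\Omega=\Gamma_d\cup\Gamma_t=\Gamma_p\cup\Gamma_f$ with $|\Gamma_d|>0$. The displacement vanishes on $\Gamma_d$, the traction on $\Gamma_t$, the fluid pressure on $\Gamma_p$ and the flux on $\Gamma_f$. Either of $\Gamma_p$, $\Gamma_f$ may be empty. There are two cases for the displacement, and we distinguish them by an orthogonal projection $P$ on $L^2(\Omega)$.
\begin{itemize}
\item \emph{Mixed conditions:} $|\Gamma_t|>0$, understood as usual to mean that $\Gamma_t$ contains a nonempty relatively open piece of $\partial\Omega$. We set $P=I$.
\item \emph{Full Dirichlet conditions:} $\Gamma_d=\partial\Omega$. We let $P$ be the projection onto the mean-zero functions $L^2_0(\Omega)$.
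\end{itemize}

Introduce the total pressure $p_T=\alpha p_F-\lambda\dv\bd$, write $p=(p_T,p_F)$, and set
\[
\bV=H^1_{0,\Gamma_d}(\Omega)^n,\qquad
Q=L^2(\Omega)\times H^1_{0,\Gamma_p}(\Omega_i)\times H^1_{0,\Gamma_p}(\Omega_e),\qquad X=\bV\times Q.
\]
The last two factors of $Q$ hold the fluid pressure. With $(\cdot,\cdot)$ the $L^2$ inner product and gradients of fluid pressures taken piecewise, define
\begin{align*}
a(\bd,\bv)&=(\epsilon(\bd),\epsilon(\bv)),\qquad\qquad b(\bv,q)=-(\dv\bv,q_T),\\
c(p,q)&=\bigl(\lambda^{-1}(p_T-\alpha p_F),\,q_T-\alpha q_F\bigr)+(c_0p_F,q_F)
+(\kappa\nabla p_F,\nabla q_F)+(L_p\jump{p_F},\jump{q_F})_\Gamma .
\end{align*}
These are the forms of \cite[Section~3.3]{CK}, with the terms of $c$ grouped so that it is visibly symmetric and positive semidefinite. The weak form of \eqref{eq:model} asks for $(\bd,p)\in X$ such that
\begin{equation}\label{eq:weak}
\cA((\bd,p),(\bv,q)):=a(\bd,\bv)+b(\bv,p)+b(\bd,q)-c(p,q)=\mathcal{F}(\bv,q)\qquad\forall(\bv,q)\in X,
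\end{equation}
where $\mathcal{F}(\bv,q)=(\mathbf{f},\bv)+(g,q_F)+(L_pp_{\rm osm},\jump{q_F})_\Gamma$.

\section{Parameter independent stability}\label{sec:stab}

\subsection{Fitted norms and classical inequalities}

Put $|\bv|_V=\|\epsilon(\bv)\|_{L^2}$ and $|q|_Q=\|Pq_T\|_{L^2}$. The fitted norms of \cite{CK} are
\begin{equation}\label{eq:norms}
\|q\|_Q^2=|q|_Q^2+c(q,q),\qquad
\|\bv\|_V^2=|\bv|_V^2+\sup_{q\ne0}\frac{b(\bv,q)^2}{\|q\|_Q^2},\qquad
\|(\bv,q)\|_X^2=\|\bv\|_V^2+\|q\|_Q^2 .
\end{equation}
The supremum is the term written $\langle B\bv,\hat Q^{-1}B\bv\rangle$ there. In both cases $P\dv\bv=\dv\bv$ for $\bv\in\bV$, and $|\dv\bv|\le\sqrt n\,|\epsilon(\bv)|$ pointwise. Hence
\begin{equation}\label{eq:trace}
|b(\bv,q)|\le\sqrt n\,|\bv|_V|q|_Q,\qquad \|\bv\|_V^2\le(1+n)|\bv|_V^2 .
\end{equation}

If $\|q\|_Q=0$, then $Pq_T=0$ and $q_T=\alpha q_F$. So $\|\cdot\|_Q$ is a norm, except possibly when $\Gamma_d=\partial\Omega$, $c_0=0$ and $|\Gamma_p|=0$. In that case, also noted in \cite{CK}, it can vanish on one hydrostatic mode, namely $(\alpha,1)$ for constant $\alpha$. We then take $Q$ modulo this mode, on which $b$ and $c$ vanish.

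We use the same two classical facts as \cite{CK}. Neither involves the parameters or the membrane. The first is Korn's inequality \cite[Section~11.2]{BS}: since $|\Gamma_d|>0$, the norm $|\cdot|_V$ is equivalent to the $H^1$ norm on $\bV$. Thus $(\bV,a)$ is a Hilbert space. The second is the Stokes inf-sup condition: there is $\beta=\beta(\Omega,\Gamma_d)>0$ such that
\begin{equation}\label{eq:stokes}
\beta\,|q|_Q\le\sup_{\bv\in\bV\setminus\{0\}}\frac{b(\bv,q)}{|\bv|_V}\qquad\forall q\in Q .
\end{equation}

For completeness we recall how both cases of \eqref{eq:stokes} follow from the textbook statement that $\dv$ maps $H^1_0(\Omega)^n$ onto $L^2_0(\Omega)$ on a bounded connected Lipschitz domain \cite[Chapter~I, Corollary~2.4]{GR}. In the mixed case, $\bV$ also contains a field with nonzero total flux. It suffices to multiply a constant vector transversal to the boundary by a nonnegative cutoff supported near an interior point of $\Gamma_t$. So $\dv\bV=PL^2(\Omega)$ in both cases. The open mapping theorem then gives $\bv\in\bV$ with $-\dv\bv=Pq_T$ and $|\bv|_V\le\beta^{-1}|q|_Q$, and this field has $b(\bv,q)=|q|_Q^2$.

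\subsection{Stability with mixed or full Dirichlet displacement conditions}

The following statement contains both stability theorems of \cite[Sections~3.3 and~3.4]{CK}.

\begin{theorem}[Parameter-robust stability]\label{th:main}
In either case of Section~\ref{sec:form}, and for all admissible $\alpha$, $\kappa$, $\lambda$, $c_0$ and $L_p$,
\[
|\cA(x,y)|\le2\,\|x\|_X\|y\|_X\quad\forall x,y\in X,
\qquad
\inf_{x\ne0}\,\sup_{y\ne0}\frac{\cA(x,y)}{\|x\|_X\|y\|_X}\ge\frac1{1+n+\beta^{-2}} .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:norms}, each of $a$, $b$, $c$ has norm at most one, which gives the first bound.

Given $x=(\bd,p)\ne0$, define $\bw\in\bV$ by $a(\bw,\bv)=b(\bv,p)$ for all $\bv\in\bV$. Then \eqref{eq:stokes} reads $\beta|p|_Q\le|\bw|_V$. Let $\bz$ be whichever of $\bd$ and $\bw$ has the larger norm $|\cdot|_V$, and take $y=(\bz,-p)$. Whether $\bz=\bd$ or $\bz=\bw$,
\begin{equation}\label{eq:identity}
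\cA(x,y)=a(\bd,\bz)+a(\bw,\bz)-a(\bw,\bd)+c(p,p)=|\bz|_V^2+c(p,p).
\end{equation}
Since $|\bd|_V\le|\bz|_V$ and $|p|_Q\le\beta^{-1}|\bz|_V$, it follows from \eqref{eq:trace} that
\begin{equation}\label{eq:both}
\max\{\|x\|_X^2,\|y\|_X^2\}\le(1+n+\beta^{-2})\,|\bz|_V^2+c(p,p)\le(1+n+\beta^{-2})\,\cA(x,y).
\end{equation}
In particular $\cA(x,y)>0$, so $y\ne0$. The left-hand side is at least $\|x\|_X\|y\|_X$, which gives the second bound.
\end{proof}

\begin{remark}
The parameters enter only through $c(p,p)$, which appears unchanged in $\|x\|_X^2$, $\|y\|_X^2$ and $\cA(x,y)$. This is the reason for robustness, and any symmetric positive semidefinite $c$ would do. The proof does use that $a$ is an inner product. It therefore does not replace the theorem of \cite{HKLP} in problems where $a$ is only semidefinite.
\end{remark}

The preconditioners recommended in \cite{CK} are the Riesz maps of the slightly smaller norm $\|(\bv,q)\|_E^2=|\bv|_V^2+\|q\|_Q^2$. With $\langle Tp_F,q_F\rangle=(L_p\jump{p_F},\jump{q_F})_\Gamma$, both have the form
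\[
\cB=\begin{bmatrix}(-\dv\epsilon)^{-1}&\\[2pt]
&\begin{pmatrix}P+\lambda^{-1}I&-\alpha\lambda^{-1}I\\
-\alpha\lambda^{-1}I&(\alpha^2\lambda^{-1}+c_0)I-\dv\kappa\nabla+T\end{pmatrix}^{-1}\end{bmatrix}.
\]
The usual operator preconditioning argument \cite{MW} now gives an explicit bound.

\begin{corollary}\label{cor:prec}
Under the assumptions of Theorem~\ref{th:main}, the operator $\cA\colon X\to X'$ is an isomorphism. In the norm $\|\cdot\|_E$, the condition number of $\cB\cA$ is at most $(1+\sqrt n)(1+\beta^{-2})$.
\end{corollary}

\begin{proof}
For fixed parameters, $\|\cdot\|_Q$ is equivalent to the standard $L^2\times H^1\times H^1$ norm on the closed subspace $\{q:Pq_T=q_T\}$. This subspace has codimension at most one, so $Q$ is complete and $X$ is a Hilbert space.

In the norm $\|\cdot\|_E$, the terms of $\cA$ involving $a$ and $c$ together have norm at most $1$, and by \eqref{eq:trace} those involving $b$ together have norm at most $\sqrt n$. Moreover \eqref{eq:both} holds in this norm with $1$ in place of $1+n$. Thus
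\[
(1+\beta^{-2})^{-1}\|x\|_E\le\|\cB\cA x\|_E\le(1+\sqrt n)\|x\|_E .
\]
The operator $\cB\cA$ is self-adjoint and bounded below, so its range is dense and closed.
\end{proof}

\subsection{Size of the stability constant}

The next result is not needed for Theorem~\ref{th:main}. It shows that little is lost in \eqref{eq:both}, and that every proof of the theorem must use or reprove \eqref{eq:stokes}. The argument uses approximate eigenvectors of the Stokes Schur complement, as in \cite{Bacuta}.

\begin{proposition}
Let $\beta$ be the largest constant in \eqref{eq:stokes}, let $\lambda$ be constant, and let $\gamma$ be the inf-sup constant of $\cA$ in $\|\cdot\|_X$. Then $\gamma\le\beta^2+\lambda^{-1/2}$. Consequently, the infimum $\gamma_*$ of $\gamma$ over all admissible parameters satisfies
\[
\beta^{-2}\le\gamma_*^{-1}\le\beta^{-2}+n+1 .
\]
\end{proposition}

\begin{proof}
For $r\in PL^2(\Omega)$, define $\bw_r\in\bV$ by $a(\bw_r,\bv)=-(\dv\bv,r)$ for all $\bv\in\bV$. By \eqref{eq:stokes} and \eqref{eq:trace}, the symmetric form $s(r,t)=a(\bw_r,\bw_t)-\beta^2(r,t)$ satisfies $0\le s(t,t)\le n\|t\|_{L^2}^2$. Given $\delta>0$, the maximality of $\beta$ provides $r$ with $\|r\|_{L^2}=1$ and $s(r,r)\le\delta^2$.

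Take $p=(r,0)$ and $x=(-\bw_r,p)$, so that $\|x\|_X\ge1$ and $c(p,p)=\lambda^{-1}$. For any $y=(\bv,q)$, the Cauchy--Schwarz inequality for $s$ and $c$ gives
\[
|\cA(x,y)|=|b(\bw_r,q)+c(p,q)|
=|\beta^2(r,Pq_T)+s(r,Pq_T)+c(p,q)|
\le(\beta^2+\sqrt n\,\delta+\lambda^{-1/2})\|q\|_Q .
\]
Letting $\delta\to0$ proves the first claim. The second follows by letting $\lambda\to\infty$ and using Theorem~\ref{th:main}.
\end{proof}

\section{Discretization}\label{sec:disc}

Let $\bV_h\subset\bV$ and $Q_h\subset Q$ be finite-dimensional subspaces. Assume that \eqref{eq:stokes} holds on $\bV_h\times Q_h$ with a constant $\beta_h>0$, that is, the displacement and total pressure spaces form a stable Stokes pair. Define $\bw$ in $\bV_h$ instead of $\bV$. The test function $(\bz,-p)$ is then discrete, and \eqref{eq:identity} and \eqref{eq:both} hold with $\beta_h$ in place of $\beta$. Theorem~\ref{th:main} and Corollary~\ref{cor:prec} therefore hold for the Galerkin system and its exact discrete Riesz map, with the same substitution. The bounds are independent of the mesh whenever $\beta_h$ is bounded away from zero. Conformity is the only requirement on the fluid pressure space.

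\section{Conclusion}

Given the classical Korn and Stokes inequalities, the parameter-robust stability of the cell-by-cell model reduces to the identity \eqref{eq:identity} and the comparison \eqref{eq:both}. These two lines cover mixed and full Dirichlet displacement conditions, variable coefficients in \eqref{eq:model}, and Stokes-stable conforming discretizations. They also determine the reciprocal of the best parameter-independent inf-sup constant to within $n+1$.

\end{document}
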